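\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Finite-Probe Certificates for Drifting Models:\\
An Information-Spectrum Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
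\maketitle

\begin{abstract}
Suppose that the drifting field between a target and a generator is small at
$N$ frozen probes. We determine the best total-variation (TV) guarantee that
can follow when nothing is assumed about the generator. The target is any law
on $\R^d$ with finite variance, and the kernel is Gaussian or Laplace. The
audit reads the normalized drift at the probes and a single kernel normalizer,
and it bounds the TV distance between the kernel-smoothed laws. Let $\imath$ be
the information density between a target sample and its kernel-blurred copy.
The optimal guarantee is $\PP(\imath>\log N)$, up to an arbitrarily small
additive error $\gamma$ and a shift of $\log N$ by $\gamma\sqrt d$ plus
logarithmic terms. The lower bound holds for exact measurements. The upper bound
tolerates inverse-polynomial measurement error and uses no basis, residual
radius, or rank condition. When $\imath$ concentrates, certification therefore
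has a sharp threshold at the exponential of a mutual information. For the
Gaussian kernel we obtain the exact transition profile for product targets, and
we show that on regular low-dimensional supports the intrinsic dimension sets
the probe count. The proof uses a small stencil that exposes generator mass
placed unusually close to a probe, and a stable reconstruction of the
Laplace-smoothed density from polynomially many values of the nonconservative
Laplace field.
\end{abstract}

\section{Introduction}\label{sec:intro}

A drifting model is trained by moving generated samples along a vector field
that compares the generator law $q$ with a target law $p$ \citep{deng}. For the
Gaussian and Laplace kernels, the field vanishes identically only if $p=q$
\citep{lee}. Any computation, however, sees the field at finitely many points.
\citet{am} asked how close $q$ has to be to $p$ when the field is small at $N$
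frozen probes. They gave a TV bound for densities in a declared finite span, or
within an externally certified $L^1$ distance of it. Their bound does not apply
to an unrestricted generator, to singular laws, or to the empirical normalized
drift, and it is not claimed to be optimal.

We answer their question without a model class. Let $\kappa$ be the kernel,
normalized to be a probability density, and put $P=p*\kappa$ and $Q=q*\kappa$.
Let $\cR_N(p)$ be the smallest bound on $\TV(P,Q)$ that some list of $N$ probes
guarantees for every generator that passes the audit. Draw $Y\sim p$, blur it to
$X=Y+U$ with $U\sim\kappa$, and form the information density
$\imath=\log\{\kappa(X-Y)/P(X)\}$. Our main result, Theorem~\ref{thm:main}, is
that
\begin{equation}\label{eq:intro}
  \cR_N(p)\approx\PP(\imath>\log N).
\end{equation}
For every fixed $\gamma>0$, this holds up to an additive error $\gamma$ and a
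shift of $\log N$ by $\gamma\sqrt d+O_\gamma(\log(2d\Lambda))$. Here $\Lambda$ is
one plus the standard deviation of $p$ in bandwidth units. The term
$\gamma\sqrt d$ can be reduced when $\imath$ is small or tightly concentrated.

For example, take the kernel $\exp(-|x-y|^2/\tau)$ and the target
$\mathcal N(0,s^2I_d)$. The threshold is $(1+2s^2/\tau)^{d/2}$ probes. At any
smaller exponential rate, every probe list admits a generator with exactly zero
drift whose smoothed law is almost singular to that of the target. At any larger
rate, one list certifies all generators at once.

The lower bound is a short combination of two classical ideas, atomic
quadrature and the converse for channel resolvability. The main work is the upper
bound, which faces two obstacles. First, a generator can reproduce the target's
kernel density at a probe by placing a very light atom there. At typical points
of $P$ this defeats exponentially more density evaluations than
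\eqref{eq:intro} allows. Second, the Laplace field is in general not a gradient,
so it cannot be integrated to compare the two densities.

There are three contributions.
\begin{enumerate}
\item \textbf{Matching bounds for every target.}
Theorem~\ref{thm:main} proves \eqref{eq:intro} for both kernels. The upper bound
overcomes the first obstacle with a stencil of polynomially many points around
each sample of $P$ (Lemma~\ref{lem:stencil}). The lower bound extends to all
interaction kernels, so no other interaction has a better exponent for the same
metric.

\item \textbf{Finite-probe inversion of the Laplace field.}
Polynomially many noisy values of the field determine $Q(x)/P(x)$, uniformly over
all $q$ (Lemma~\ref{lem:read}). No derivative of the field is observed.

\item \textbf{Thresholds and a held-out audit.}
Section~\ref{sec:consequences} gives the exact transition profile for product
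targets, probe counts for low-dimensional and empirical targets, and a confidence
statement for the minibatch ratio estimator. The generator may have been trained
on the probes.
\end{enumerate}

These are results about what a frozen measurement system can establish. They say
nothing about convergence of training, and we have not optimized the dependence
on $\gamma$. If the probes can be drawn secretly after $q$ is fixed, polynomially
many suffice (Proposition~\ref{prop:fresh}).

\section{Related Work}\label{sec:related}

\paragraph{Identifiability and stability of drifting fields.}
The Gaussian field is a difference of smoothed scores \citep{weber,lai}.
Finite-probe identifiability inside a finite basis is due to
\citet[Appendix~C.1]{deng}, and \citet{am} made it a calibrated certificate. We
take the frozen-probe problem from the latter paper. \citet{lee} prove
identifiability for arbitrary laws from the full field. They also show that mass
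can escape while the field tends to zero. Their stability inequalities use the
field on a whole region, the smoothed mass outside it, and, for the Laplace
kernel, the divergence of the field. We use the companion potential of
\citet{lee} and \citet[Lemma~G.1]{bala}, and our contraction argument in
Lemma~\ref{lem:read} is inspired by the transport equation in Lee and Chun's
identifiability proof. \citet{sa} study convergence rates of the flow, which is a
separate question. Table~\ref{tab:compare} lists the closest results.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}p{3.1cm}p{3.6cm}p{3.6cm}p{4.4cm}@{}}
\toprule
Work & Observations & Laws & Conclusion\\
\midrule
\citet{am} & noisy numerator at finitely many probes & finite span, or external
residual radii & upper bound on unsmoothed TV\\
\citet{lee} & field on a region & arbitrary & identifiability and stability
inequalities\\
\citet{hore} & samples & arbitrary & confidence bounds on smoothed TV\\
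This paper & noisy normalized drift at finitely many probes, one normalizer &
$q$ arbitrary, $p$ of finite variance & matching upper and lower bounds on
certifiable smoothed TV\\
\bottomrule
\end{tabular}
\caption{Comparison with the closest earlier results.}\label{tab:compare}
\end{table}

\paragraph{Finite witnesses and smoothed total variation.}
A few random kernel evaluations separate a fixed pair of laws \citep{chw}, but
that guarantee is not uniform in $q$. Our $\cR_N$ is a local worst-case radius in
the sense of information-based complexity \citep{tww}. \citet{hore} propose
kernel-blurred TV as a distance that admits distribution-free certificates from
samples. The analysis of the nonparametric maximum likelihood estimator
\citep{saha} also controls all Gaussian mixtures through their values at sample
points, with bounds that contain a factor $(\log n)^{\Theta(d)}$.

\paragraph{Information spectra and quadrature.}
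Tails of the information density govern channel resolvability, which asks how
many input atoms are needed to imitate an output law \citep{hv,hayashi}. We
borrow from that theory the test set in the converse and the device of truncating
the likelihood ratio. Our achievability problem is different. Resolvability needs
one good approximating input, whereas a certificate must exclude every bad input.
The atomic generator in the converse comes from \citet{richter}; see also
\citet{bt}. Related quadrature arguments produce coresets for kernel density
estimators \citep{tlr}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Kernels and drift fields}

We write $|\cdot|$ for the Euclidean norm and measure length in bandwidth units.
Thus $k(u)=e^{-\cE(u)}$, where
\[
  \cE(u)=|u|^2/2\quad\text{(Gaussian)},\qquad
  \cE(u)=|u|\quad\text{(Laplace)}.
\]
For a Borel probability measure $\mu$ on $\R^d$, define
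\[
  Z_\mu(x)=\int k(y-x)\,\mu(dy),\qquad B_\mu=-\log Z_\mu\ge0,\qquad
  b_\mu(x)=\frac{\int (y-x)k(y-x)\,\mu(dy)}{Z_\mu(x)}.
\]
The normalized drift is $\bar V_{p,q}=b_p-b_q$. The numerator audited by
\citet{am} is $Z_pZ_q\bar V_{p,q}$. We put $\kappa=k/\int k$, $P=p*\kappa$,
$Q=q*\kappa$, and
\[
  h=\log(Z_q/Z_p)=\log(Q/P).
\]
The generator $q$ is always arbitrary. The target $p$ has a finite second moment.
For $Y\sim p$ we set $\bar y=\E Y$ and $\Lambda=1+(\E|Y-\bar y|^2)^{1/2}$.

\subsection{Probe lists and the certifiable radius}

\begin{definition}\label{def:radius}
A law $q$ \emph{passes} the list $(x_1,\dots,x_N)$ at tolerance $\varepsilon\ge0$
if
\[
  \max_{\ell\le N}|\bar V_{p,q}(x_\ell)|\le\varepsilon
  \qquad\text{and}\qquad |h(x_1)|\le\varepsilon .
\]
We call $x_1$ the \emph{anchor}. The \emph{certifiable radius} is
\[
  \cR_N(p,\varepsilon)=\inf_{x_1,\dots,x_N}\
  \sup\{\TV(P,Q): q\text{ passes }(x_1,\dots,x_N)\text{ at tolerance }\varepsilon\}.
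\]
\end{definition}

\begin{remark}[The anchor and the smoothing are needed]
The anchor compares two denominators that are computed anyway when the drift is
normalized. Without it the radius would equal $1$ at every positive tolerance:
for $q=\gamma p+(1-\gamma)\delta_y$, the drift at any fixed probe tends to zero as
$|y|\to\infty$. This is the mass escape of \citet{lee}. Without smoothing the
radius would equal $1$ for every atomless $p$, because a finitely supported $q$
always passes (Section~\ref{sec:converse}).
\end{remark}

\subsection{Information density}

Let $U\sim\kappa$ be independent of $Y$, and let $X=Y+U\sim P$. Define
\[
  \lambda_y(x)=\frac{k(y-x)}{Z_p(x)},\qquad
  \imath(y;x)=\log\lambda_y(x)=B_p(x)-\cE(y-x),\qquad
  S_p(t)=\PP(\imath>t),
\]
where $\imath$ without arguments means $\imath(Y;X)$. The conditional law of $Y$
given $X=x$ is $\lambda_y(x)p(dy)$. Moreover,
\begin{equation}\label{eq:basic}
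  \lambda_y(x)P(x)=\kappa(x-y),\qquad
  \int\lambda_y(x)\,q(dy)=e^{h(x)},\qquad \E e^{-\imath}=1,
\end{equation}
and $\E\imath$ is the mutual information between $Y$ and $X$.

\begin{definition}\label{def:width}
A number $w\ge1$ is a \emph{width} of $p$ if
$\E\exp\{|\imath-\bar\imath(X)|/w\}\le2$ for some Borel function $\bar\imath$.
\end{definition}

Every target has width $4\sqrt d$. Indeed, $\cE(U)$ has a Gamma law with shape
$\alpha=d/2$ or $\alpha=d$, so $\E e^{a(\cE(U)-\alpha)}\le e^{da^2}$ for
$|a|\le1/2$. Hence $\E\exp\{|\cE(U)-\alpha|/(2\sqrt d)\}\le2e^{1/4}<4$. Now take
$\bar\imath=B_p-\alpha$ and apply Jensen's inequality. We will also use
$\PP(\cE(U)>d/\gamma)\le\gamma$.

For the Gaussian kernel, let $Y'$ be a conditionally independent copy of $Y$ given
$X$. For every Borel set $A\subset\R^{2d}$,
\begin{equation}\label{eq:pair}
  \PP\{\imath(Y;X)\le t,\ \imath(Y';X)\le t,\ (Y,Y')\in A\}
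  \le e^t\iint_A e^{-|y-y'|^2/8}\,p(dy)\,p(dy').
\end{equation}
This holds because $\lambda_y\lambda_{y'}\le e^t\sqrt{\lambda_y\lambda_{y'}}$ on
the event, and $\int P\sqrt{\lambda_y\lambda_{y'}}\,dx=e^{-|y-y'|^2/8}$.

From now on $C$ denotes a finite constant that depends only on the accuracy
parameter $\gamma$. Its value may change between occurrences.

\section{The Certifiable Radius}\label{sec:main}

\subsection{Main theorem}

\begin{theorem}[Information-spectrum characterization]\label{thm:main}
Let the kernel be Gaussian or Laplace, let $d\ge1$, and let $p$ be any law on
$\R^d$ with a finite second moment.
\begin{enumerate}
\item[(a)] For all $N\ge1$ and $t\in\R$,
\[
  \cR_N(p,0)\ge S_p(t)-4dNe^{-t}.
\]
\item[(b)] For every $\gamma\in(0,1)$ there is $C$, depending only on $\gamma$,
with the following property. Put $M=(2d\Lambda)^C$. For every $t\ge0$ and every
width $w$ of $p$, in particular for $w=4\sqrt d$,
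\[
  N\ge Me^{t+\gamma w}\quad\Longrightarrow\quad
  \cR_N(p,1/M)\le S_p(t)+\gamma .
\]
For the Gaussian kernel this implication also holds with $w=t$.
\end{enumerate}
\end{theorem}

Thus radius $S_p(t)+\gamma$ is attainable with $Me^{t+\gamma w}$ probes, while no
radius below $S_p(t)-\gamma$ is attainable with $\gamma e^t/(4d)$ probes. Part (b)
is proved in Section~\ref{sec:cert}.

\subsection{The converse}\label{sec:converse}

We use the theorem of \citet{richter}: given $n$ Borel functions that are
integrable under a probability measure, some probability measure with at most
$n+1$ atoms gives all of them the same integrals.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix the probes. Apply Richter's theorem under $p$ to the functions $k(y-x_\ell)$,
the coordinates of $(y-x_\ell)k(y-x_\ell)$, and one further function,
$\phi(y)=\PP\{\imath(y;y+U)>t\}$. We obtain a law $q$ with at most
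$(d+1)N+2\le4dN$ atoms $y_j$. It satisfies $Z_q=Z_p$ and $b_q=b_p$ at every probe,
and $\int\phi\,dq=S_p(t)$.

Let $A=\bigcup_j\{x:\imath(y_j;x)>t\}$. Then $Q(A)\ge\int\phi\,dq=S_p(t)$. Since
$\E\lambda_{y_j}(X)=1$, Markov's inequality gives $P(A)\le4dNe^{-t}$.
\end{proof}

\begin{remark}[Other measurement systems]
The proof uses only that each probe reveals $d+1$ linear functionals of $q$. It
therefore allows the normalizer to be read at every probe. It also covers every
field $\iint K(x,y^+,y^-)\,p(dy^+)\,q(dy^-)$ with $K(x,\cdot,\cdot)$ integrable
under $p\otimes p$, and it allows a different interaction or bandwidth at each
probe.
\end{remark}

\section{Finite-Probe Certification}\label{sec:cert}

Since $1-\TV(P,Q)=\E\min\{1,e^{h(X)}\}$, we need a lower bound on $Q/P$ over most
of the mass of $P$. We first show that sample averages provide such a bound,
uniformly in $q$, once $\lambda_y$ is truncated at a level $T$. We then show that
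values of $h$ on a small stencil control the truncated ratio. Finally, we recover
those values from the drift. In this section and the appendix, $\gamma\in(0,1/2)$.

\subsection{Uniform deviation of truncated ratios}

For $T\ge1$ set
\begin{equation}\label{eq:Rq}
  \phi_y=\min\{\lambda_y,T\},\qquad
  R_q(x)=\min\Big\{1,\int\phi_y(x)\,q(dy)\Big\}.
\end{equation}
By \eqref{eq:basic}, $\E R_q(X)\le1-\TV(P,Q)$.

\begin{lemma}[Uniform deviation]\label{lem:uniform}
Let $X_1,\dots,X_n$ be i.i.d.\ from $P$, and let
$\theta=\sqrt{2(d+5)T\log(n+1)/n}$. Then
\[
  \E\sup_q\Big[\frac1n\sum_{i=1}^nR_q(X_i)-\E R_q(X)\Big]\le4\theta .
\]
\end{lemma}

\begin{proof}
We may assume $\theta\le1/2$. The supremum is measurable because $R_q(x)$ is
bounded and weakly continuous in $q$. Let $\xi_i$ be independent uniform signs, and
put $\rho=\E\sup_y|n^{-1}\sum_i\xi_i\phi_y(X_i)|$. Apply symmetrization and the
contraction principle \citep[Chapter~11]{blm}, and then use linearity in $q$. This
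bounds the left side by $2\rho$. Since $\E\phi_y(X)\le1$, symmetrization also gives
$\E\sup_yn^{-1}\sum_i\phi_y(X_i)\le1+2\rho$.

Consider the sets $A_{y,u}=\{i:\lambda_y(X_i)>u\}$ for $u>0$. For the Gaussian
kernel, $\lambda_y(x)>u$ is an affine inequality in $(x,|x|^2/2-B_p(x))$. For the
Laplace kernel, it is the conjunction of $B_p(x)>\log u$ and
$|x-y|^2<(B_p(x)-\log u)^2$. The latter is affine in
$(x,B_p(x),|x|^2-B_p(x)^2)\in\R^{d+2}$. By Sauer's lemma there are at most
$(n+1)^{d+4}$ distinct sets $A_{y,u}$ in either case.

Let $\Xi$ be the maximum of $|\sum_{i\in A}\xi_i|/\sqrt{|A|}$ over the nonempty
ones. Given the sample, its mean is at most $\sqrt{2(d+5)\log(n+1)}$. By
Cauchy--Schwarz,
\[
  \Big|\sum_i\xi_i\phi_y(X_i)\Big|\le\Xi\int_0^T\sqrt{|A_{y,u}|}\,du
  \le\Xi\Big(T\sum_i\phi_y(X_i)\Big)^{1/2}.
\]
Hence $\rho\le\theta\sqrt{1+2\rho}$. This forces $\rho<1$, and then
$\rho\le2\theta$.
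\end{proof}

About $dT$ samples therefore suffice, up to a logarithm. Without truncation $T$
would have to be $\sup_y\lambda_y(X)=e^{\imath+\cE(U)}$, which is too large by a
factor exponential in $d$.

\subsection{Truncating stencils}

The next lemma says that a short combination of kernel translates can imitate the
kernel with a central ball removed.

\begin{lemma}[Truncating stencil]\label{lem:stencil}
For each $d$ there are a set $\cZ$ of at most $Cd^C$ points in the unit ball and a
function $g\ge0$ with $\E g(U)^2\le\gamma^2$ such that the following holds. For all
$w\ge1$ and $\beta\le d/\gamma$ there are coefficients $|c_z|\le Cd^C$, Borel in
$\beta$, for which
\[
  f(u)=\sum_{z\in\cZ}c_z\frac{k(u-z)}{k(u)}\qquad\text{and}\qquad
  s=\frac{\beta-\cE(u)}w
\]
satisfy, for every $u\in\R^d$,
\begin{equation}\label{eq:stencil}
  \one\{s\le0\}-\gamma^2e^{|s|}-g(u)\ \le\ f(u)\ \le\
  \one\{ws\le\gamma w+C\}+\gamma .
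\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:stencil}. We integrate the upper inequality
against the unknown generator and the lower inequality against the target.

\subsection{From normalizers to total variation}

\begin{proposition}[Normalizer certificate]\label{prop:values}
Let $t\ge0$, let $w\le4\sqrt d$ be a width of $p$, and let $\Omega$ be a Borel set
with $P(\Omega)\ge1-\gamma$. There is a set $\cS$ of at most
$Cd^C(1+t)e^{t+\gamma w}$ points, each within distance $C\sqrt d$ of $\Omega$, such
that for every $q$,
\[
  \max_{\cS}|h|\le\frac1{Cd^C}\quad\Longrightarrow\quad
  \TV(P,Q)\le S_p(t)+c_0\gamma .
\]
Here $c_0$ is an absolute constant. For the Gaussian kernel the conclusion also
holds with $w=t$, whether or not $t$ is a width.
\end{proposition}

\begin{proof}
Let $T=e^{t+\gamma w+C}$, with $C$ as in \eqref{eq:stencil}. We construct functions
$f_x(y)$ with three properties, where $c_1$ is an absolute constant.
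\begin{itemize}
\item[(F1)] $\lambda_y(x)f_x(y)\le\phi_y(x)+\gamma\lambda_y(x)+\gamma$ for all
$x,y$.
\item[(F2)] $\E f_X(Y)\ge1-S_p(t)-c_1\gamma$.
\item[(F3)] $f_x=0$ for $x\notin\Omega$, and
$\lambda_y(x)f_x(y)=\sum_{z\in\cS_x}c_{x,z}k(y-z)$. The set $\cS_x$ has at most
$Cd^C$ points, all within $C\sqrt d$ of $x$. The weight
$W(x)=\sum_z|c_{x,z}|Z_p(z)$ satisfies $\E W(X)\le Cd^C$.
\end{itemize}

\emph{Step 1 (construction from a width).}
Let $\bar\imath$ be as in Definition~\ref{def:width}, and put
\[
  L=\log(2/\gamma),\qquad t(x)=\min\{t,\bar\imath(x)+Lw\},\qquad
  \beta(x)=B_p(x)-t(x).
\]
Call $x$ usable if $x\in\Omega$, $\beta(x)\le d/\gamma$, and
$t\ge\bar\imath(x)-Lw$. For usable $x$ let $f_x(y)=f(y-x)$, with $f$ from
Lemma~\ref{lem:stencil} at $\beta=\beta(x)$. Otherwise let $f_x=0$. In that lemma
$s=(\imath(y;x)-t(x))/w$, so the upper inequality gives (F1).

The events $|\imath-\bar\imath(X)|\le Lw$, $\cE(U)\le d/\gamma$, and $X\in\Omega$
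each fail with probability at most $\gamma$. If all three hold and $\imath\le t$,
then $s\le0$ and $X$ is usable. For usable $x$ we have
$|t(x)-\bar\imath(x)|\le Lw$, so $\E[e^{|s|};X\text{ usable}]\le4/\gamma$. Since
$Y-X$ has the law of $U$, the lower inequality in \eqref{eq:stencil} gives (F2)
with $c_1=8$. Property (F3) holds with $\cS_x=x+\cZ$, because
$\E[Z_p(X+z)/Z_p(X)]=1$ for each fixed $z$.

The construction for the Gaussian kernel with $w=t$ is given in
Appendix~\ref{app:gauss}.

\emph{Step 2 (a lower bound that does not depend on $q$).}
Choose $\zeta=1/(Cd^C)\le1/2$ with $2\zeta\,\E W(X)\le\gamma$, and set
\[
  A(x)=\int\lambda_y(x)f_x(y)\,p(dy)-2\zeta W(x)-3\gamma .
\]
Then $A\le1$ by (F1), and $\E A(X)\ge1-S_p(t)-(c_1+4)\gamma$ by (F2). Suppose that
$|h|\le\zeta$ on $\cS_x\cup\{x\}$. Then $|Z_q-Z_p|\le2\zeta Z_p$ on this set, so
(F1) and (F3) give
\[
  \int\phi_y(x)\,q(dy)\ge\int\lambda_y(x)f_x(y)\,q(dy)-3\gamma\ge A(x).
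\]
Hence $R_q(x)\ge A(x)$. For $x\notin\Omega$ this inequality needs no hypothesis on
$h$, since $A(x)<0$.

\emph{Step 3 (choice of the points).}
Take $n=\lceil CdT\log(2dT)\rceil$, so that $4\theta\le\gamma$ in
Lemma~\ref{lem:uniform}. Taking expectations shows that some realization of the
sample satisfies
\[
  \frac1n\sum_iA(X_i)-\sup_q\Big[\frac1n\sum_iR_q(X_i)-\E R_q(X)\Big]
  \ge1-S_p(t)-(c_1+5)\gamma .
\]
Let $\cS$ be the union of the sets $\cS_{X_i}\cup\{X_i\}$ over all
$X_i\in\Omega$. Its size is as stated, because $\log T\le2t+4\sqrt d+C$. If
$|h|\le\zeta$ on $\cS$, Step~2 shows that the left side of the display is at most
$\E R_q(X)\le1-\TV(P,Q)$.
\end{proof}

\subsection{Reading normalizers from the drift}

\begin{lemma}[Finite-probe inversion]\label{lem:read}
There is an absolute constant $C_1$ with the following property, for either
kernel. Let $x\in\R^d$, $\zeta\in(0,1)$, and
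$M_1=\{2d(\Lambda+|x-\bar y|)/\zeta\}^{C_1}$. There is a list of at most $M_1$
probes, with anchor $\bar y$, such that every $q$ passing it at tolerance $1/M_1$
satisfies $|h(x)|\le\zeta$.
\end{lemma}

\begin{proof}[Proof for the Gaussian kernel]
The function $\psi_\mu(x)=\log Z_\mu(x)+|x|^2/2$ is a log-Laplace transform. It is
therefore convex, with gradient $x+b_\mu(x)$. Jensen's inequality gives
$e^{|b_p|^2/2}\le1/Z_p$. Since $\nabla B_p=-b_p$, the function $r_p=\sqrt{2B_p}$
dominates $|b_p|$ and is $1$-Lipschitz.

Place $K+1$ equally spaced probes on a segment $[x',x]$ of length $l$, and suppose
that $|\bar V_{p,q}|\le\varepsilon$ at each. By convexity, the increment of
$\psi_\mu$ along the segment lies between the left and right Riemann sums of its
derivative. Each sum for $q$ is within $l\varepsilon$ of the same sum for $p$. The
two sums for $p$ differ by $\ip{\nabla\psi_p(x)-\nabla\psi_p(x')}{x-x'}/K$. As
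$h=\psi_q-\psi_p$, we get
\begin{equation}\label{eq:segment}
  |h(x)-h(x')|\le l\varepsilon+\frac{2l\,(l+r_p(x'))}K .
\end{equation}
Take $x'=\bar y$, where $r_p(\bar y)\le\Lambda$ by Jensen's inequality.
\end{proof}

\begin{proof}[Proof for the Laplace kernel]
\emph{Step 1 (companion potential).}
Let $\eta(u)=(1+|u|)e^{-|u|}$. Then $\nabla\eta=-uk$ and
$\nabla^2\eta=k\,(uu^\top/|u|-I)$. Thus $\eta$ is $C^2$ with Lipschitz Hessian, and
its derivatives of orders one to three have operator norm at most $4\eta$ almost
everywhere. The potential $\Psi_\mu=\eta*\mu$ inherits these bounds. Put
$\varrho_\mu=\Psi_\mu/Z_\mu$. This is one plus the kernel-weighted mean of $|y-x|$,
so Jensen's inequality gives $1+|b_\mu|\le\varrho_\mu\le1+B_\mu$. We also have
\[
  \nabla\Psi_\mu=Z_\mu b_\mu,\qquad \Delta\Psi_\mu=Z_\mu(\varrho_\mu-d-1).
\]
Let $H=\log(\Psi_q/\Psi_p)$ and $\Gamma=\log(\varrho_q/\varrho_p)$, so that
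$h=H-\Gamma$. The gradient
\begin{equation}\label{eq:gradH}
  \nabla H=b_q/\varrho_q-b_p/\varrho_p
\end{equation}
is Lipschitz with an absolute constant. The task is to show that $\Gamma$ is small.

Fix $\delta\in(0,1/2)$, use the tolerance $\delta^2$, and let $l=|x-\bar y|$. All
probes will lie within $l+2\log(1/\delta)+1$ of $\bar y$. We have
$B_p(\bar y)\le\Lambda-1$, and the anchor gives $B_q(\bar y)\le\Lambda$. Since
$B_\mu$ is $1$-Lipschitz, throughout this region
\[
  \varrho_p,\ \varrho_q\le L:=\Lambda+l+2\log(1/\delta)+2 .
\]
The implied constants below are absolute.

\emph{Step 2 (one step against the mean shift).}
At a point $z$, choose an orthonormal frame $v_1,\dots,v_d$ with
$b_p(z)=-\alpha v_1$ and $\alpha\ge0$. Put probes at $z$ and at the points
$z_j=z+\delta v_j$. For $\mu\in\{p,q\}$ let
$a_j=\log\{Z_\mu(z_j)/Z_\mu(z)\}\in[-\delta,\delta]$. A Taylor expansion of
$\nabla\Psi_\mu$ gives
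\[
  \ip{b_\mu(z_j)}{v_j}=(1-a_j)\ip{b_\mu(z)}{v_j}
  +\delta\,\frac{\partial_{v_j}^2\Psi_\mu(z)}{Z_\mu(z)}+O(L\delta^2).
\]
Sum over $j$, using $b_\mu(z)=-\alpha v_1+O(\delta^2)$:
\[
  \sum_j\ip{b_\mu(z_j)-b_\mu(z)}{v_j}
  =\alpha a_1+\delta(\varrho_\mu(z)-d-1)+O(dL\delta^2).
\]
The left sides for $p$ and $q$ differ by at most $2d\delta^2$. Evaluating
$\varrho_p$ and $\varrho_q$ at $z$, we obtain
\[
  \alpha\{h(z_1)-h(z)\}=-\delta(\varrho_q-\varrho_p)+O(dL\delta^2).
\]
By \eqref{eq:gradH},
$H(z_1)-H(z)=\delta\alpha(\varrho_q-\varrho_p)/(\varrho_p\varrho_q)+O(\delta^2)$.
Therefore
\[
  \alpha\{\Gamma(z_1)-\Gamma(z)\}
  =\delta(\varrho_q-\varrho_p)\Big(1+\frac{\alpha^2}{\varrho_p\varrho_q}\Big)
  +\mathrm{err},\qquad|\mathrm{err}|\le C_0dL\delta^2,
\]
with an absolute constant $C_0\ge1$.

Let $G=\sqrt{\varrho_p\varrho_q}\ge1$. Then $|\varrho_q-\varrho_p|\ge G|\Gamma(z)|$
and $G+\alpha^2/G\ge\max\{1,2\alpha\}\ge\frac12+\alpha$. So the main term has the
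sign of $\Gamma(z)$ and size at least $\delta(\frac12+\alpha)|\Gamma(z)|$. If
$|\Gamma(z)|>2C_0dL\delta$, it follows that
$\operatorname{sgn}(\Gamma(z))\,\alpha\{\Gamma(z_1)-\Gamma(z)\}>\delta\alpha|\Gamma(z)|$.
In particular $\alpha>0$. We have shown
\begin{equation}\label{eq:growth}
  |\Gamma(z)|>2C_0dL\delta\quad\Longrightarrow\quad
  |\Gamma(z_1)|>(1+\delta)|\Gamma(z)|.
\end{equation}

\emph{Step 3 (iteration).}
Iterate the move $z\mapsto z_1$ for $K=\lceil2\delta^{-1}\log(1/\delta)\rceil$
steps, placing $d+1$ probes each time. The path depends only on $p$. If the premise
of \eqref{eq:growth} held at the start, then at the end
$|\Gamma|>(1+\delta)^K2C_0dL\delta\ge L$. This contradicts $|\Gamma|\le\log L$.
Hence $|\Gamma|\le2C_0dL\delta$ at the starting point.

\emph{Step 4 (integration).}
Start such a path from each node of a partition of $[\bar y,x]$ with mesh at most
$\delta$. By \eqref{eq:gradH}, $|\nabla H|\le\delta^2+L|\Gamma|=O(dL^2\delta)$ at
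the nodes, and hence along the whole segment. Consequently
\[
  |h(x)|\le|h(\bar y)|+|\Gamma(\bar y)|+|\Gamma(x)|+|H(x)-H(\bar y)|=O(dL^3\delta).
\]
This is at most $\zeta$ when $\delta$ is a small absolute multiple of
$\{\zeta/(d(\Lambda+l))\}^4$. We have used at most $(d+1)K(l/\delta+2)$ probes.
\end{proof}

\subsection{End-to-end certificate}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
It suffices to obtain an absolute multiple of $\gamma$ as the additive error, and
then to decrease $\gamma$. A width larger than $4\sqrt d$ may be replaced by
$4\sqrt d$. By Jensen's inequality, $\E B_p(X)\le d+2\Lambda^2$. Since
$\imath\le B_p(X)$, we have $S_p(t)\le\gamma$ at $t=(d+2\Lambda^2)/\gamma$. We may
therefore assume that $t$ is at most this value.

Apply Proposition~\ref{prop:values} with
$\Omega=\{x:|x-\bar y|\le(d+\Lambda)/\gamma\}$. Then apply Lemma~\ref{lem:read}
with $\zeta=1/(Cd^C)$ at every point of $\cS$, and concatenate the lists, which
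share the anchor $\bar y$. The result has at most $(2d\Lambda)^Ce^{t+\gamma w}$
probes, and tolerance $(2d\Lambda)^{-C}$ suffices.
\end{proof}

\section{Distributional and Held-Out Consequences}\label{sec:consequences}

\subsection{Sharp thresholds in high dimension}

\begin{corollary}[Threshold and transition profile]\label{cor:threshold}
For each $d$, let $p_d$ be a target on $\R^d$. Let $\varepsilon_d\ge0$ decay faster
than every negative power of $d\Lambda$.
\begin{enumerate}
\item[(a)] For either kernel, suppose that $\log\Lambda=o(d)$ and that
$\imath/d\to I$ in probability. If $d^{-1}\log N\to\rho$, then
$\cR_N(p_d,\varepsilon_d)$ tends to $1$ when $\rho<I$ and to $0$ when $\rho>I$.
\item[(b)] For the Gaussian kernel, let $p_d=p_1^{\otimes d}$, where $p_1$ is a
nondegenerate law on $\R$ with finite variance. Let $I$ and $v$ be the mean and
variance of its information density. If $\log N=dI+a\sqrt{dv}+o(\sqrt d)$, then
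\[
  \cR_N(p_d,\varepsilon_d)\longrightarrow\Phi(-a),
\]
where $\Phi$ is the standard normal distribution function.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:main} with $w=4\sqrt d$, on letting
$d\to\infty$ and then $\gamma\to0$.

For (b), first consider one coordinate. We have $-U^2/2\le\imath\le B_{p_1}(X)$ and
$\PP(B_{p_1}(X)>u)\le\PP(|X-\bar y|>e^{u/3})+2e^{-2u/3}$. By Chebyshev's inequality
this tail is exponential, so $v<\infty$. If $v=0$, the translates $k(y-\cdot)$
coincide for $p_1$-almost all $y$, and $p_1$ is degenerate. In $d$ coordinates,
$\imath$ is an i.i.d.\ sum and $\Lambda=O(\sqrt d)$. By Theorem~\ref{thm:main} and
the central limit theorem, all limit points of the radius lie between $\Phi(-a)$
and $\Phi(-a+4\gamma/\sqrt v)+\gamma$. Let $\gamma\to0$.
\end{proof}

In the original units, $p_1=\mathcal N(0,s^2)$ has $I=\frac12\log(1+2s^2/\tau)$.
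This gives the example in Section~\ref{sec:intro}.

\subsection{Singular and empirical targets}

\begin{corollary}[Intrinsic dimension]\label{cor:intrinsic}
Use the Gaussian kernel, and let $\nu\ge2$ and $L\ge2$. Suppose that the support of
$p$ has diameter at most $L$. Suppose also that every ball of radius $r\le L$
centered on the support has mass between $A^{-1}(r/L)^\nu$ and $A(r/L)^\nu$. There
is $C'=C'(\gamma,\nu,A)$ such that
\begin{align*}
  N\le L^\nu/(C'd)&\quad\Longrightarrow\quad\cR_N(p,0)\ge1-\gamma,\\
  N\ge C'd^{C'}L^\nu\log^2L&\quad\Longrightarrow\quad
  \cR_N\big(p,1/(C'd^{C'}L)\big)\le\gamma .
\end{align*}
\end{corollary}

The proof is in Appendix~\ref{app:intrinsic}. Consider a density bounded above and
below on a compact $\nu$-dimensional submanifold. Then $L\asymp\tau^{-1/2}$, so the
probe count is $\tau^{-\nu/2}$ up to logarithms and a polynomial in $d$.

\begin{corollary}[Training sets]
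If $p$ is uniform on $m$ points, then for either kernel
$(2d\Lambda)^Cm^{1+\gamma}$ probes certify radius $\gamma$ at tolerance
$(2d\Lambda)^{-C}$.
\end{corollary}

\begin{proof}
Here $\imath\le\log m$, and $\E e^{\log m-\imath}=m$ by \eqref{eq:basic}. By
Jensen's inequality, $\log_2(2m)$ is a width. Apply Theorem~\ref{thm:main}(b) with
$t=\log m$ and with $\gamma/2$ in place of $\gamma$.
\end{proof}

\subsection{Held-out application}

The certificate holds for all laws, and so it holds for the empirical law of a
minibatch. The ratio estimator can therefore be audited directly, with no separate
analysis of its denominator.

\begin{corollary}[Minibatch audit]\label{cor:batch}
Suppose that a probe list and a tolerance guarantee $\TV(P,Q)\le R$ for every
passing law. Let $q$ be any generator, possibly trained on those probes, and let
$\hat q$ be the empirical law of $n$ fresh samples from $q$. For $\delta\in(0,1)$,
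\[
  \PP\Big\{\hat q\text{ passes and }
  \TV(P,Q)>R+\sqrt{\log(1/\delta)/(2n)}\Big\}\le\delta .
\]
\end{corollary}

\begin{proof}
Let $A=\{Q>P\}$ and $\hat Q=\hat q*\kappa$. If $\hat q$ passes, then
$\TV(P,Q)=Q(A)-P(A)\le R+Q(A)-\hat Q(A)$. The quantity $\hat Q(A)$ is an average of
$n$ independent variables in $[0,1]$ with mean $Q(A)$. Apply Hoeffding's
inequality.
\end{proof}

The exponential cost in Theorem~\ref{thm:main} comes from requiring one list to
work for all generators. It disappears when the list is redrawn after the generator
is fixed.

\begin{proposition}[Fresh random probes]\label{prop:fresh}
Let $M=(2d\Lambda/\gamma)^{C_2}$ for a suitable absolute constant $C_2$. For either
kernel and every $n$, there is a random list of at most $nM$ probes with the
following property. Each fixed $q$ with $\TV(P,Q)>3\gamma$ passes at tolerance
$1/M$ with probability at most $e^{-n\gamma}$.
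\end{proposition}

\begin{proof}
Draw $X_1,\dots,X_n$ independently from $P$. Apply Lemma~\ref{lem:read} with
$\zeta=\gamma$ to those that lie in
$\Omega=\{x:|x-\bar y|\le(d+\Lambda)/\gamma\}$. Since
$\TV(P,Q)=\E(1-e^{h(X)})_+\le\gamma+\PP(h(X)<-\gamma)$, each $X_i$ has probability
at least $\gamma$ of lying in $\Omega$ with $h(X_i)<-\gamma$. If this happens for
some $i$, then $q$ fails.
\end{proof}

\section{Limitations and Discussion}

A bandwidth fixes the resolution at which two laws are compared.
Theorem~\ref{thm:main} shows that it also fixes the cost of a frozen comparison,
through the amount of information about a target sample that survives blurring.
Below that cost, any valid certificate must restrict the generator, as the finite
basis of \citet{am} does, or keep its probes independent of the generator.

The result has several limits. The conclusion concerns smoothed TV, which is
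unavoidable in this generality but weaker than the unsmoothed bound available
inside a finite basis. The constant $C$ depends on the degree of an approximating
polynomial, so the bounds are sharp for fixed $\gamma$ and give no rate as
$\gamma\to0$. The probes are designed from $p$, and we prove no upper bound for
probes placed at the generator's own samples. The refinement $w=t$ and
Corollary~\ref{cor:intrinsic} are proved only for the Gaussian kernel. Finally,
Corollary~\ref{cor:batch} treats the target as known, as a training set is;
otherwise the errors in $b_p$ and in the anchor must be charged to the tolerance.
That corollary controls false certificates at every batch size, but a correct
generator may need a large batch in order to pass.

\begin{thebibliography}{99}\small
\bibitem[Andersson and Mol\'en(2026)]{am}
S.~Andersson and R.~Mol\'en. Finite-probe total-variation certificates for
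finite-basis drifting models. arXiv:2608.01547, 2026.
\bibitem[Balasubramanian(2026)]{bala}
K.~Balasubramanian. Finite-particle convergence rates for conservative and
non-conservative drifting models. arXiv:2605.22795, 2026.
\bibitem[Bayer and Teichmann(2006)]{bt}
C.~Bayer and J.~Teichmann. The proof of Tchakaloff's theorem. \emph{Proc. Amer.
Math. Soc.}, 134:3035--3040, 2006.
\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford
University Press, 2013.
\bibitem[Chwialkowski et~al.(2015)]{chw}
K.~Chwialkowski, A.~Ramdas, D.~Sejdinovic, and A.~Gretton. Fast two-sample testing
with analytic representations of probability measures. \emph{NeurIPS}, 2015.
\bibitem[Deng et~al.(2026)]{deng}
M.~Deng, H.~Li, T.~Li, Y.~Du, and K.~He. Generative modeling via drifting.
arXiv:2602.04770, 2026.
\bibitem[Han and Verd\'u(1993)]{hv}
T.~S. Han and S.~Verd\'u. Approximation theory of output statistics. \emph{IEEE
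Trans. Inform. Theory}, 39:752--772, 1993.
\bibitem[Hayashi(2006)]{hayashi}
M.~Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability
and identification capacity and their application to the wiretap channel.
\emph{IEEE Trans. Inform. Theory}, 52:1562--1575, 2006.
\bibitem[Hore and Barber(2026)]{hore}
R.~Hore and R.~F. Barber. Distribution-free certificate of similarity between
distributions with blurred total variation distance. arXiv:2602.05862, 2026.
\bibitem[Lai et~al.(2026)]{lai}
C.-H. Lai, B.~Nguyen, N.~Murata, Y.~Takida, T.~Uesaka, Y.~Mitsufuji, S.~Ermon, and
M.~Tao. A unified view of score-based and drifting models. arXiv:2603.07514, 2026.
\bibitem[Lee and Chun(2026)]{lee}
H.~G. Lee and H.~Chun. Identifiability and stability of generative drifting in the
companion-elliptic kernel family. arXiv:2604.24196, 2026.
\bibitem[Richter(1957)]{richter}
H.~Richter. Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten.
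\emph{Bl\"atter der DGVFM}, 3:147--162, 1957.
\bibitem[Saha and Guntuboyina(2020)]{saha}
S.~Saha and A.~Guntuboyina. On the nonparametric maximum likelihood estimator for
Gaussian location mixture densities with application to Gaussian denoising.
\emph{Ann. Statist.}, 48:738--762, 2020.
\bibitem[St\'ephanovitch and Aamari(2026)]{sa}
A.~St\'ephanovitch and E.~Aamari. Convergence rates for generative drifting flows:
fixed-scale obstructions and multihead acceleration. arXiv:2609.15193, 2026.
\bibitem[Traub et~al.(1988)]{tww}
J.~F. Traub, G.~W. Wasilkowski, and H.~Wo\'zniakowski. \emph{Information-Based
Complexity}. Academic Press, 1988.
\bibitem[Turner et~al.(2020)]{tlr}
P.~Turner, J.~Liu, and P.~Rigollet. A statistical perspective on coreset density
estimation. arXiv:2011.04907, 2020.
\bibitem[Weber(2023)]{weber}
R.~M. Weber. The score-difference flow for implicit generative modeling.
\emph{Transactions on Machine Learning Research}, 2023.
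\end{thebibliography}

\appendix
\section{Deferred Proofs}

\subsection{Truncating stencils}\label{app:stencil}

\begin{proof}[Proof of Lemma~\ref{lem:stencil}]
Include $0$ in $\cZ$. If $\beta\le C$, with $C$ as in \eqref{eq:stencil}, then
$f=1$ works. We may therefore assume that $1\le\beta\le d/\gamma$ and that $d$
exceeds any given function of $\gamma$.

\emph{Step 1 (a one-sided polynomial).}
Let $\theta=\gamma^2/10$. There is a polynomial $\Pi$, depending only on $\gamma$,
with
\begin{equation}\label{eq:poly}
  \one\{s\le0\}-\theta e^{|s|/4}\le\Pi(s)\le\one\{s\le\theta\}\qquad(s\in\R).
\end{equation}
This is classical weighted approximation, and we recall the argument. Polynomials
divided by $\cosh(s/4)$ are dense in $C_0(\R)$. Indeed, if a finite signed measure
$\sigma$ annihilates them, the Fourier transform of $\sigma/\cosh(s/4)$ is analytic
in a strip and vanishes to infinite order at zero, so $\sigma=0$.

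Choose a continuous $F_0$ between the two indicators, and a polynomial $\Pi_0$ with
$|F_0-\Pi_0|\le\frac\theta3\cosh(s/4)$. The Taylor polynomials $T_n$ of
$\cosh(s/4)$ increase to it locally uniformly. Once $\deg T_n>\deg\Pi_0$, we have
$|F_0-\Pi_0|\le\frac{2\theta}3T_n$ outside a compact set that does not grow with
$n$. For large $n$ this inequality therefore holds everywhere. Take
$\Pi=\Pi_0-\frac{2\theta}3T_n$, and let $D\ge1$ be its degree.

\emph{Step 2 (Gaussian kernel).}
Let $\delta=cd^{-2D}$ for a small $c=c(\gamma)$, and put
\[
  \tilde\cE(u)=\sum_{j=1}^d\frac{\cosh(\delta u_j)-1}{\delta^2},\qquad
  f(u)=\Pi\Big(\frac{\beta-\tilde\cE(u)}w\Big).
\]
Then $f$ is a combination of the functions
$e^{\ip zu}=e^{|z|^2/2}k(u-z)/k(u)$ with $z\in\delta\mathbb Z^d$ and
$\|z\|_1\le D\delta$. There are at most $(2d+1)^D$ of these, and their coefficients
are at most $C(d/\delta^2)^D$ in absolute value.

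We have $0\le\tilde\cE-\cE\le\delta^2|u|^4e^{\delta|u|}$. If $ws>\gamma w+1$, then
$|u|^2\le2d/\gamma$. Hence $\tilde\cE-\cE\le1$, and $f\le0$ by \eqref{eq:poly}.
Also $f\le1$ everywhere, which proves the upper inequality. By the mean value
theorem,
\[
  |f(u)-\Pi(s)|\le g(u):=C\delta^2(d+|u|)^{4D}e^{D\delta|u|}.
\]
Finally, $\E g(U)^2\le C\delta^4d^{8D}\le\gamma^2$ for small $c$. Together with
\eqref{eq:poly}, this proves the lower inequality.

\emph{Step 3 (Laplace kernel: a differential minorant).}
Write $r=|u|$ and
\[
  G(r)=\Pi\Big(\frac dr\cdot\frac{\beta-1-r}w\Big).
\]
This is a polynomial in $1/r$ of degree at most $D$, with coefficients bounded by
$Cd^{2D}$. If $r<\beta-1$, then $d/r\ge\gamma$. So \eqref{eq:poly} gives
\begin{equation}\label{eq:Gupper}
  G(r)\le\one\{\beta-r\le\gamma w+1\}.
\end{equation}

Let $k_j=(-r^{-1}\partial_r)^je^{-r}$. For $j\ge1$, induction shows that $k_j/k$ is
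a polynomial in $1/r$ with positive coefficients in degrees $j,\dots,2j-1$ and no
other terms. Induction also gives $r^2k_{j+2}=k_j+(2j+1)k_{j+1}$. Away from the
origin $\Delta k_j=r^2k_{j+2}-dk_{j+1}$, and so
\begin{equation}\label{eq:ladder}
  (1-\Delta)k_j=(d-1-2j)k_{j+1}.
\end{equation}
Match the coefficients of degrees $0,\dots,2D$ in turn. This produces numbers
$|a_j|\le Cd^{2D}$ such that $G-\sum_{j\le2D}a_jk_j/k$ has terms only in degrees
$2D+1,\dots,4D-1$. For all $r>0$, this remainder is at most $Cd^{2D}k_{2D+1}/k$ in
absolute value. Subtracting this bound gives a combination $F$ of
$k_0,\dots,k_{2D+1}$ with
\begin{equation}\label{eq:F}
  F\le kG\quad(r>0),\qquad F\ge k\,(G-C/d)\quad(r\ge d/3).
\end{equation}
For $d\ge4D+2$, \eqref{eq:ladder} shows that $F=\mathcal P(\Delta)k$ off the
origin. The polynomial $\mathcal P$ has degree at most $2D+1$ and coefficients
bounded by $Cd^{2D}$.

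\emph{Step 4 (Laplace kernel: removing the cusp).}
Let $\Delta_\delta$ be the centered second-difference Laplacian with step $\delta$,
and let $F_\delta=\mathcal P(\Delta_\delta)k$. Put $r_0=\gamma/20$. On
$|u|\ge r_0/2$, the derivatives of $k$ of order at most $4D+3$ along unit vectors
are bounded by $Ck$, uniformly in $d$. Hence $|F_\delta-F|\le Cd^C\delta k$ on
$|u|\ge r_0$. Choose $\delta=1/(Cd^C)$ so that this is at most $\gamma k/20$. Since
$\log k$ is $1$-Lipschitz, $|F_\delta|\le Ak$ on all of $\R^d$, where $A=Cd^C$ does
not depend on $\beta$ or $w$.

The approximation can fail near the origin, so we average over translates. Let
$m=\lceil20A/\gamma\rceil$, which is at most $2^d$ for large $d$. By a volume
argument, the ball of radius $4r_0=\gamma/5$ contains points $o_1,\dots,o_m$ at
mutual distance at least $2r_0$. Set
\[
  f(u)=\frac1m\sum_{i=1}^m\frac{F_\delta(u-o_i)}{k(u)} .
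\]
This has the required form, and its set $\cZ$ does not depend on $\beta$ or $w$.

Write $r_i=|u-o_i|$. At most one $i$ has $r_i<r_0$, and
$e^{-\gamma/5}\le k(u-o_i)/k(u)\le e^{\gamma/5}$ for all $i$. By
\eqref{eq:Gupper} and \eqref{eq:F},
\[
  f(u)\le e^{\gamma/5}\Big(\one\{\beta-r\le\gamma w+2\}+\frac\gamma{20}+\frac Am\Big)
  \le\one\{ws\le\gamma w+2\}+\gamma .
\]
For the lower inequality, suppose first that $r\ge d/2$. Then every $r_i\ge d/3$.
The argument of $\Pi$ in $G(r_i)$ has absolute value at most $3(|s|+2)$, and it is
nonpositive when $s\le0$. So \eqref{eq:poly} and \eqref{eq:F} give, for large $d$,
\[
  \frac{F_\delta(u-o_i)}{k(u-o_i)}\ge\one\{s\le0\}-\theta e^{3/2}e^{|s|}-\frac\gamma{10}.
\]
It follows that $f(u)\ge\one\{s\le0\}-\gamma^2e^{|s|}-\gamma/2$. For $r<d/2$ we use
$f\ge-2A$. Thus \eqref{eq:stencil} holds with
$g=\gamma/2+(1+2A)\one\{|u|<d/2\}$. The Chernoff bound
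$\PP(|U|<d/2)\le e^{-d(\log2-1/2)}$ shows that $\E g(U)^2\le\gamma^2$ for large $d$.
\end{proof}

\subsection{The Gaussian refinement}\label{app:gauss}

We verify (F1)--(F3) for the Gaussian kernel with $w=t$, which completes the proof
of Proposition~\ref{prop:values}. Since $S_p$ is nonincreasing, we may assume that
$t$ exceeds any given function of $\gamma$; this changes only $C$. The difficulty
is that $e^{|s|}$ need no longer have bounded mean. We suppress the upper tail of
$\imath$ with a cutoff in one linear coordinate.

\emph{Step 1 (a center).}
Let $\pi_x(dy)=\one\{\imath(y;x)\le t\}\lambda_y(x)p(dy)$ and
$\omega(x)=(\pi_x\otimes\pi_x)\{|y-y'|>4\sqrt t\}$. By \eqref{eq:pair},
$\E\omega(X)\le e^{-t}$. There is a point $y_0$ with
$\pi_x\{|y-y_0|>4\sqrt t\}\le\sqrt{\omega(x)}$. This is trivial if $\pi_x$ has mass
at most $\sqrt{\omega(x)}$, and otherwise it follows by averaging over $y_0$. Let
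$c(x)$ be the first point in an enumeration of $\mathbb Q^d$ with
$\pi_x\{|y-c(x)|>5\sqrt t\}\le\sqrt{\omega(x)}$. Then $c$ is Borel and
\begin{equation}\label{eq:center}
  \PP\{\imath\le t,\ |Y-c(X)|>5\sqrt t\}\le e^{-t/2}.
\end{equation}
Define
\[
  a(y;x)=\frac{\imath(y;x)+|y-c(x)|^2/2}t\ \ge\ \frac{\imath(y;x)}t .
\]
This function is affine in $y$, with gradient $(x-c(x))/t$.

\emph{Step 2 (a cutoff).}
By the Weierstrass theorem there is a polynomial $\Theta$ with
$\sqrt{1-\gamma}\le\Theta(v)\max\{v,e^{-14}\}^{1/2}\le1$ on $[0,e]$. Let
$\chi(a)=e^{-a}\Theta(e^{-a})^2\ge0$, and let $D$ be its degree in $e^{-a}$. Then
\[
  \chi\ge1-\gamma\ \text{ on }[-1,14],\qquad
  \chi\le\min\{1,e^{14-a}\}\ \text{ for }a\ge-1,\qquad
  \chi\le Ce^{-Da}\ \text{ for }a<-1 .
\]
Put $\beta(x)=B_p(x)-t$. Call $x$ usable if $x\in\Omega$, $\beta(x)\le d/\gamma$,
and $|x-c(x)|\le5\sqrt t+\sqrt{2d/\gamma}$. For usable $x$ let
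$f_x(y)=f(y-x)\chi(a(y;x))$, with $f$ from Lemma~\ref{lem:stencil} at $w=t$ and
$\beta=\beta(x)$. Otherwise let $f_x=0$. Now $s=\imath(y;x)/t-1$.

\emph{Step 3 (verification).}
Where $a\ge-1$, (F1) follows from \eqref{eq:stencil} and $0\le\chi\le1$. Where
$a<-1$, we have $\imath(y;x)<-t$, and so
\[
  \lambda_y(x)f_x(y)\le Ce^{(1-D/t)\imath(y;x)}\le Ce^{D-t}\le\gamma .
\]

For (F2), consider the event that $|\imath|\le t$, $|Y-c(X)|\le5\sqrt t$,
$\cE(U)\le d/\gamma$, and $X\in\Omega$. By \eqref{eq:basic} and \eqref{eq:center},
its probability is at least $1-S_p(t)-3\gamma$. On this event $X$ is usable,
$s\le0$, and $a\in[-1,14]$. It remains to bound the two error terms of
\eqref{eq:stencil} after multiplication by $\chi$. Since $\E e^{-\imath}=1$,
\[
  \E\chi^2\le1+C\,\E[e^{-2D\imath/t};\imath<-t]\le1+Ce^{2D-t}\le4 .
\]
Hence $\E[g\chi]\le2\gamma$. If $s\ge0$, then $a\ge s+1$ and $\chi e^s\le e^{13}$.
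If $s<0$, then $e^{|s|}=e^{1-\imath/t}$, and this variable has $L^2$ norm at most
$e$. So $\E[\chi e^{|s|}]\le e^{13}+2e$, which proves (F2) with an absolute $c_1$.

For (F3), expand $\lambda_y(x)f_x(y)$ as a combination, with coefficients bounded
by $Cd^C$, of the functions
\[
  \lambda_y(x)\,e^{-ja(y;x)}\,\frac{k(y-x-z)}{k(y-x)},\qquad z\in\cZ,\quad j\le D .
\]
Each is a positive multiple of the kernel centered at $x+z-j(x-c(x))/t$. For usable
$x$, this point is within $C\sqrt d$ of $x$. Integrate the function against $p(dy)$
and then against $P(x)\,dx$. By Cauchy--Schwarz, the result is at most
$(\E e^{-2j\imath/t})^{1/2}e^{|z|^2/2}\le2$. Therefore $\E W(X)\le Cd^C$. \qed

\subsection{Regular low-dimensional targets}\label{app:intrinsic}

\begin{proof}[Proof of Corollary~\ref{cor:intrinsic}]
In this proof, constants may also depend on $\nu$ and $A$.

\emph{Step 1 (the spectrum).}
Apply \eqref{eq:pair} to the whole space. By Cauchy--Schwarz and the upper mass
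bound, $\PP(\imath\le t)^2\le Ce^tL^{-\nu}$. For the other tail, write
\[
  e^{-\imath}=\int e^{\ip U{y-Y}-|y-Y|^2/2}\,p(dy).
\]
Restrict the integral to the unit ball around $Y$ and apply Jensen's inequality.
This gives $\imath\le\nu\log L+\log A+\frac12+|\ip U{u(Y)}|$ for a vector $u(Y)$ of
norm at most one. So $|\imath-\nu\log L|$ has an exponential tail, uniformly in $d$
and $L$. The first implication now follows from Theorem~\ref{thm:main}(a).

It also follows that $p$ has a bounded width. Apply Proposition~\ref{prop:values}
with $\gamma/(c_0+1)$ in place of $\gamma$, with $t=\nu\log L+C$, and with $\Omega$
the $Cd$-neighborhood of the support. We obtain a set $\cS$ of at most
$Cd^CL^\nu\log L$ points within distance $Cd$ of the support. It suffices to certify
$|h|\le\zeta=1/(Cd^C)$ on $\cS$.

\emph{Step 2 (sharing the segments).}
Let $J=\lceil\log_2L\rceil+1$. For $0\le j\le J$, let $\mathcal N_j$ be a maximal
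$2^j$-separated subset of the support. Then $|\mathcal N_j|\le C(L/2^j)^\nu$, and
$\mathcal N_J$ is a single point, which we take as the anchor. On the support,
$r_p\le C\sqrt J$ by the lower mass bound.

Join each point of $\mathcal N_j$, $j<J$, to a point of $\mathcal N_{j+1}$ within
distance $2^{j+1}$. Put $\lceil C\zeta^{-1}J2^j(2^j+\sqrt J)\rceil$ equally spaced
probes on that segment. Join each point of $\cS$ to a nearest point of
$\mathcal N_0$, using $\lceil C\zeta^{-1}d^2\sqrt J\rceil$ probes.

By \eqref{eq:segment}, the discretization errors along the chain from any point of
$\cS$ to the anchor sum to at most $\zeta/2$. The chain has length at most
$C(L+d)$, so tolerance $1/(Cd^CL)$ gives $|h|\le\zeta$ on $\cS$. Since $\nu\ge2$,
the number of probes is at most
\[
  C\zeta^{-1}\Big(JL^\nu\sum_{j<J}2^{-j\nu}2^j(2^j+\sqrt J)+d^2\sqrt J\,|\cS|\Big)
  \le Cd^CL^\nu J^2 .\qedhere
\]
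\end{proof}

\end{document}
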